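# Bounded Completeness, Ancillarity, and the Convergence of Restricted Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nuisance can be removed from a null hypothesis by keeping only ancillary events. The main theorem of Hallin, Werker and Zhou (2026) gives conditions under which this restriction commutes with the passage to a limit experiment. Their proof combines Basu's theorem with two results on the weak convergence of conditional expectations. We give a short proof that uses none of these. Bounded completeness approximates every likelihood ratio by a finite sum of nuisance likelihood ratios with ancillary coefficients, and conditioning replaces each nuisance likelihood ratio by one. The argument needs neither finite-sample sufficiency and completeness nor uniqueness of a maximal ancillary $\sigma$-field. One subscript in the original statement must be corrected: the conditional expectations have to be taken under the reference measure. The formula as printed is false in general, and we characterize when it holds.

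## 1. Introduction

Distribution-free procedures are built at a fixed sample size, but their efficiency is usually assessed in a limit experiment. To connect the two, one has to know how much information about the parameter of interest an ancillary $\sigma$-field retains as the sample size grows.

### 1.1. Ancillarity and limits of experiments

The fixed-sample theory is largely due to Basu. An ancillary $\sigma$-field is independent of a boundedly complete sufficient one (Basu, 1955), and is essentially maximal when the two together generate all events (Basu, 1959). On the asymptotic side, Le Cam and Yang (1988) studied the preservation of local asymptotic normality (LAN) under loss of information. Hallin and Werker (2003) obtained semiparametrically efficient procedures by conditioning on maximal invariants, such as residual ranks.

Hallin, Werker and Zhou (2026), henceforth HWZ, introduced a notion of weak convergence for $\sigma$-fields. Their Theorem 2.1 and Corollary 2.1 deduce from it the convergence of the experiments restricted to ancillary $\sigma$-fields. Their proof, the only one we know, represents the sufficient and ancillary $\sigma$-fields by jointly convergent random elements, which Basu's theorem makes independent. It then invokes the change-of-measure theorem of Goggin (1994) and a theorem of Crimaldi and Pratelli (2005). These two results carry the main difficulty, which is that conditioning is not continuous under convergence in distribution.

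### 1.2. Conditioning nuisance likelihood ratios

For some variables this difficulty does not arise. Let $L_{0,\eta}$ be the likelihood ratio for a perturbation $\eta$ of the nuisance alone. A $\sigma$-field $\mathcal A$ is nuisance-ancillary exactly when $\mathbb E[L_{0,\eta}\mid\mathcal A]=1$ for all $\eta$. Hence, for bounded $\mathcal A$-measurable coefficients $a_j$,

$$
\mathbb E\Big[\sum_{j=1}^m a_jL_{0,\eta_j}\,\Big|\,\mathcal A\Big]=\sum_{j=1}^m a_j . \tag{1.1}
$$

This identity holds at every sample size and in the limit. In the limit, the sums on the left are dense in $L^1$. Our proof consists of these two observations.

The link between bounded completeness and the $L^1$-denseness of likelihood ratios is due to Farrell (1962). Hallin, Werker and Zhou (2023) gave a direct proof by a separation argument, and HWZ use the link to verify completeness. Our Lemma 2.1 is a variant of that argument, combined with the test on rectangles familiar from the completeness of product families (Landers and Rogge, 1976). Transferring an $L^1$ approximation along a weakly convergent sequence is also a standard device. Our contribution is the choice of the approximants (1.1), whose conditional expectations follow from the definition of ancillarity.

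### 1.3. Outline of the paper

Section 2 contains the whole proof of the theorem and its corollary, under weaker assumptions than those of HWZ.

The statement needs one correction. The display in HWZ's Theorem 2.1 takes the conditional expectation of $d\mathbb P_{\tau,\eta}/d\mathbb P_{0,0}$ under $\mathbb P_{\tau,\eta}$. The likelihood ratio of the restricted experiment, which their Corollary 2.1 requires, is the conditional expectation under $\mathbb P_{0,0}$. Section 2 proves this version. Section 3 gives a counterexample to the printed version, and a necessary and sufficient condition for its validity.

Section 4 applies the theorem to Gaussian limits, where the removal of the uniqueness assumption matters. The appendix discusses two of the assumptions.

## 2. Convergence of restricted experiments

### 2.1. Local and limiting experiments

Let $h=(\tau,\eta)$ range over $H:=\mathbb R^k\times\Upsilon$, where $\tau$ is the parameter of interest and the nuisance $\eta$ lies in a vector space $\Upsilon$. Consider experiments

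$$
\mathcal E^{(n)}=\big(\mathcal X^{(n)},\mathcal B^{(n)},\{\mathbb P^{(n)}_h:h\in H\}\big),
\qquad
\mathcal E=\big(\mathcal X,\mathcal B,\{\mathbb P_h:h\in H\}\big).
$$

Fixing $\tau=0$ gives the *nuisance experiments* $\mathcal E_0^{(n)}$ and $\mathcal E_0$. As in Appendix A of HWZ, the measures within each experiment are mutually absolutely continuous; Section A.2 below relaxes this. Put

$$
L_h:=d\mathbb P_h/d\mathbb P_{0,0},\qquad \mathbf L_J:=(L_h)_{h\in J}\quad\text{for finite }J\subset H,
$$

and define $L_h^{(n)}$ and $\mathbf L_J^{(n)}$ likewise. Unless a subscript says otherwise, expectations, uniform integrability and convergence in distribution ($\Rightarrow$) refer to $\mathbb P_{0,0}$ and $\mathbb P^{(n)}_{0,0}$. The experiments $\mathcal E^{(n)}$ *converge weakly* to $\mathcal E$ if $\mathbf L_J^{(n)}\Rightarrow\mathbf L_J$ for all finite $J$. By Le Cam's third lemma, the choice of $(0,0)$ as base point is immaterial here.

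In $\mathcal E_0$, a $\sigma$-field $\mathcal A\subseteq\mathcal B$ is called

- *sufficient* if every bounded variable has a bounded conditional expectation given $\mathcal A$ that is common to all $\mathbb P_{0,\eta}$;
- *boundedly complete* if every bounded $\mathcal A$-measurable $\zeta$ with $\mathbb E_{0,\eta}\zeta=0$ for all $\eta$ vanishes almost surely;
- *ancillary* if $\mathbb P_{0,\eta}(A)=\mathbb P_{0,0}(A)$ for all $A\in\mathcal A$ and all $\eta$.

Since $\mathbb P_{0,\eta}(A)=\mathbb E[1_AL_{0,\eta}]$, ancillarity means that

$$
\mathbb E[L_{0,\eta}\mid\mathcal A]=1\quad\text{for all }\eta\in\Upsilon. \tag{2.1}
$$

The same applies to $\mathcal E_0^{(n)}$.

**Definition 2.1** (HWZ, Definitions 2.1 and 2.2). Statistics $\xi^{(n)}$ *converge $\mathcal E^{(n)}$-weakly* to $\xi$ if $(\mathbf L_J^{(n)},\xi^{(n)})\Rightarrow(\mathbf L_J,\xi)$ for all finite $J$. The $\sigma$-fields $\mathcal A^{(n)}\subseteq\mathcal B^{(n)}$ *converge $\mathcal E^{(n)}$-weakly* to $\mathcal A\subseteq\mathcal B$ if every real $\mathcal A$-measurable $\xi$ is such a limit of $\mathcal A^{(n)}$-measurable statistics.

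We use the following textbook fact. If $Y_n\Rightarrow Y$ and $(Y_n)$ is uniformly integrable, then $Y$ is integrable and $\mathbb EY_n\to\mathbb EY$ (Billingsley, 1999, Theorem 3.5).

### 2.2. Bounded completeness and denseness

**Lemma 2.1.** *Let $\mathcal B_{\rm suff}$ be sufficient and boundedly complete in $\mathcal E_0$, and let $\sigma(\mathcal B_{\rm suff}\cup\mathcal B^\ddagger)=\mathcal B$ up to null sets. Then the variables $1_AL_{0,\eta}$, with $A\in\mathcal B^\ddagger$ and $\eta\in\Upsilon$, span a dense subspace of $L^1(\mathcal B,\mathbb P_{0,0})$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that a bounded $Y$ vanishes if $\mathbb E_{0,\eta}[Y1_A]=0$ for all such $A$ and $\eta$. Fix $A$. By sufficiency, $Y1_A$ has a bounded conditional expectation given $\mathcal B_{\rm suff}$ that is free of $\eta$. It has mean zero under every $\mathbb P_{0,\eta}$, so it vanishes by bounded completeness. Thus $\mathbb E[Y1_{A\cap B}]=0$ for all $B\in\mathcal B_{\rm suff}$. The sets $A\cap B$ form a $\pi$-system that contains $\mathcal X$ and generates $\mathcal B$ up to null sets. Hence $Y=0$ almost surely. $\square$

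### 2.3. The main result

**Theorem 2.1.** *Assume that*

*(i) $\mathcal B^\ddagger$ is ancillary in $\mathcal E_0$, and $\sigma(\mathcal B_{\rm suff}\cup\mathcal B^\ddagger)=\mathcal B$ up to null sets for some $\mathcal B_{\rm suff}$ that is sufficient and boundedly complete in $\mathcal E_0$;*

*(ii) $\mathcal B^{\ddagger(n)}$ is ancillary in $\mathcal E_0^{(n)}$;*

*(iii) $\mathcal B^{\ddagger(n)}$ converges $\mathcal E^{(n)}$-weakly to $\mathcal B^\ddagger$.*

*Then, for every finite $J\subset H$,*

$$
\mathbb E^{(n)}\big[\mathbf L_J^{(n)}\mid\mathcal B^{\ddagger(n)}\big]\ \Rightarrow\ \mathbb E\big[\mathbf L_J\mid\mathcal B^\ddagger\big]. \tag{2.2}
$$

*More generally, if $F:[0,\infty)^J\to\mathbb R^p$ is continuous and the sequence $F(\mathbf L_J^{(n)})$ is uniformly integrable, then*

$$
\mathbb E^{(n)}\big[F(\mathbf L_J^{(n)})\mid\mathcal B^{\ddagger(n)}\big]\ \Rightarrow\ \mathbb E\big[F(\mathbf L_J)\mid\mathcal B^\ddagger\big]. \tag{2.3}
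$$

**Corollary 2.1.** *Under (i)–(iii), the experiments $\mathcal E^{(n)}$ restricted to $\mathcal B^{\ddagger(n)}$ converge weakly to $\mathcal E$ restricted to $\mathcal B^\ddagger$.*

*Proof of the theorem and the corollary.* The two sides of (2.2) are the likelihood ratios of the restricted experiments, so the corollary restates (2.2). By (iii), $\mathcal E^{(n)}$ converges weakly to $\mathcal E$. Each sequence $L_h^{(n)}$ is therefore uniformly integrable, because

$$
\mathbb E^{(n)}(L_h^{(n)}-c)^+=1-\mathbb E^{(n)}(L_h^{(n)}\wedge c)\ \longrightarrow\ \mathbb E(L_h-c)^+, \tag{2.4}
$$

and the limit tends to zero as $c\to\infty$. So (2.2) is a special case of (2.3). Denote the two sides of (2.3) by $M^{(n)}$ and $M$, and fix $\varepsilon>0$.

*Approximation.* Apply Lemma 2.1 to each coordinate of the integrable vector $F(\mathbf L_J)$. This gives $A_j\in\mathcal B^\ddagger$, $\eta_j\in\Upsilon$ and $c_j\in\mathbb R^p$, $1\le j\le m$, such that

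$$
R:=F(\mathbf L_J)-\sum_{j}c_j1_{A_j}L_{0,\eta_j}\qquad\text{satisfies}\qquad\mathbb E|R|<\varepsilon .
$$

The variable $\xi:=\sum_j2^j1_{A_j}$ takes finitely many values and determines every $1_{A_j}$. So $c_j1_{A_j}=g_j(\xi)$ for some bounded continuous $g_j:\mathbb R\to\mathbb R^p$.

*Transfer.* By (iii), there are $\mathcal B^{\ddagger(n)}$-measurable $\xi^{(n)}$ converging $\mathcal E^{(n)}$-weakly to $\xi$. Put

$$
R^{(n)}:=F(\mathbf L_J^{(n)})-\sum_j g_j(\xi^{(n)})L^{(n)}_{0,\eta_j}.
$$

Then $R^{(n)}\Rightarrow R$ by continuous mapping. Since the $g_j$ are bounded, $R^{(n)}$ is uniformly integrable. Hence $\mathbb E^{(n)}|R^{(n)}|\to\mathbb E|R|$.

*Conditioning.* Let $g:=\sum_jg_j$. By ancillarity, in the form (2.1),

$$
M^{(n)}-g(\xi^{(n)})=\mathbb E^{(n)}[R^{(n)}\mid\mathcal B^{\ddagger(n)}],
\qquad
M-g(\xi)=\mathbb E[R\mid\mathcal B^\ddagger]. \tag{2.5}
$$

Conditioning does not increase $L^1$ norms. So, for every bounded 1-Lipschitz $\varphi:\mathbb R^p\to\mathbb R$,

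$$
\big|\mathbb E^{(n)}\varphi(M^{(n)})-\mathbb E\varphi(M)\big|
\le\mathbb E^{(n)}|R^{(n)}|+\big|\mathbb E^{(n)}\varphi(g(\xi^{(n)}))-\mathbb E\varphi(g(\xi))\big|+\mathbb E|R|. \tag{2.6}
$$

The right side tends to $2\,\mathbb E|R|<2\varepsilon$. As $\varepsilon$ is arbitrary, $M^{(n)}\Rightarrow M$. $\square$

Conditions (i)–(iii) are contained in the assumptions of HWZ's Theorem 2.1; see Section A.1 for the wording of their condition (i). The following assumptions of theirs have been dropped:

(a) the existence of a boundedly complete sufficient $\sigma$-field in $\mathcal E_0^{(n)}$, and the maximality of $\mathcal B^{\ddagger(n)}$;

(b) the uniqueness of the maximal ancillary $\sigma$-field in $\mathcal E_0$;

(c) the countable generation of $\mathcal B$.

## 3. Conditioning under local alternatives

Read literally, the display in HWZ's Theorem 2.1 asserts that

$$
(T_h^{(n)})_{h\in J}\Rightarrow(T_h)_{h\in J},
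\quad\text{where}\quad
T_h^{(n)}:=\mathbb E_h^{(n)}[L_h^{(n)}\mid\mathcal B^{\ddagger(n)}],\quad
T_h:=\mathbb E_h[L_h\mid\mathcal B^\ddagger]. \tag{3.1}
$$

For $Y\ge0$ and any $\sigma$-field $\mathcal A$, Bayes' formula gives

$$
\mathbb E_h[Y\mid\mathcal A]=\mathbb E[YL_h\mid\mathcal A]\,\big/\,\mathbb E[L_h\mid\mathcal A]. \tag{3.2}
$$

So (3.1) involves second moments of likelihood ratios, which weak convergence of experiments does not control.

**Example 3.1.** Let $\mathcal E$ satisfy (i), and fix $h=(\tau,\eta)$ with $\tau\ne0$ and $\mathbb EL_h^2<\infty$. Suppose that, under $\mathbb P_{0,0}$, there are events $C_n$ of probability $n^{-3}$ that are independent of $\mathcal B^\ddagger$. For $n\ge2$, obtain $\mathcal E^{(n)}$ from $\mathcal E$ by changing only the density at $h$, to

$$
L_h^{(n)}:=(1-n^{-1})L_h+n^21_{C_n}.
$$

This is positive, has mean one, and satisfies $\mathbb E|L_h^{(n)}-L_h|\le2/n$. Also $\mathcal E_0^{(n)}=\mathcal E_0$. So (ii) and (iii) hold with $\mathcal B^{\ddagger(n)}=\mathcal B^\ddagger$ and $\xi^{(n)}=\xi$. By (3.2), $T_h$ is almost surely finite, whereas

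$$
T_h^{(n)}\ \ge\ \frac{n^4\,\mathbb P_{0,0}(C_n)}{1+\mathbb E[L_h\mid\mathcal B^\ddagger]}
=\frac{n}{1+\mathbb E[L_h\mid\mathcal B^\ddagger]}\ \longrightarrow\ \infty\quad\text{a.s.}
$$

Thus (3.1) fails.

For an instance meeting every assumption of HWZ's theorem, let $\mathcal E$ consist of one observation $X\sim\mathcal N(\lambda(\eta),1)$, where $\lambda$ is a nonzero linear functional. Take the $C_n$ to be suitable tail events of $X$. The Borel $\sigma$-field is countably generated, complete and minimal sufficient. By completeness, the trivial $\sigma$-field is, up to null sets, the only ancillary one.

The failure comes only from the tails of the likelihood ratios. For $0<c<\infty$, define $T_{h,c}^{(n)}$ and $T_{h,c}$ as in (3.1), with integrands $L_h^{(n)}\wedge c$ and $L_h\wedge c$.

**Proposition 3.1.** *Assume (i)–(iii), and let $J\subset H$ be finite. Then*

*(a) $(T_{h,c}^{(n)})_{h\in J}\Rightarrow(T_{h,c})_{h\in J}$ for every $c$;*

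*(b) (3.1) holds if $(L_h^{(n)})^2$ is uniformly integrable for each $h\in J$;*

*(c) (3.1) holds in $[0,\infty]^J$ if and only if, for each $h\in J$,*

$$
\lim_{c\to\infty}\limsup_{n\to\infty}\ \mathbb E^{(n)}\big[\arctan T_h^{(n)}-\arctan T_{h,c}^{(n)}\big]=0. \tag{3.3}
$$

*Proof.* For (a), apply (2.3) to $F(x)=(x_h(x_h\wedge c),\,x_h)_{h\in J}$ and take the ratios in (3.2). The limiting denominators are almost surely positive, so continuous mapping applies. For (b), do the same with $F(x)=(x_h^2,\,x_h)_{h\in J}$.

For (c), monotone convergence gives $\delta_{h,c}:=\mathbb E[\arctan T_h-\arctan T_{h,c}]\to0$ as $c\to\infty$. If (3.1) holds, then by (a) the upper limit in (3.3) equals $\delta_{h,c}$, and (3.3) follows.

Conversely, assume (3.3), and note that its integrand is nonnegative. For $c$ large and then $n$ large, the vectors $(\arctan T_h^{(n)})_{h\in J}$ and $(\arctan T_h)_{h\in J}$ lie within $\varepsilon$ in $L^1$ of their truncated versions. The truncated versions converge by (a), so the three-term bound used in (2.6) shows that the untruncated ones do too. Since $\arctan$ is a homeomorphism of $[0,\infty]$ onto $[0,\pi/2]$, (3.1) follows. $\square$

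## 4. Application: Gaussian limits and semiparametric efficiency

Suppose that $\mathcal B$ is generated by a closed linear space $\mathcal G\subset L^2(\mathbb P_{0,0})$ of centered Gaussian variables, and that

$$
L_h=\exp\big(\Delta_h-\tfrac12\mathbb E\Delta_h^2\big)
$$

for a linear map $h\mapsto\Delta_h\in\mathcal G$. This covers both the Gaussian shift and the Brownian drift limits of LAN experiments.

Let $\mathcal N$ be the closure of $\{\Delta_{0,\eta}:\eta\in\Upsilon\}$, and let $\mathcal N^\perp$ be its orthogonal complement in $\mathcal G$. The projection of $\Delta_{\tau,0}$ on $\mathcal N^\perp$ has the form $\tau^\top\Delta^*$. The vector $\Delta^*$ is the efficient score, and its covariance matrix $\Gamma^*$ is the efficient information.

**Proposition 4.1.** *Condition (i) holds with $\mathcal B_{\rm suff}=\sigma(\mathcal N)$ and $\mathcal B^\ddagger=\sigma(\mathcal N^\perp)$. If (ii) and (iii) also hold, the restricted experiments converge weakly to the Gaussian shift with likelihood ratios*

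$$
\exp\big(\tau^\top\Delta^*-\tfrac12\tau^\top\Gamma^*\tau\big). \tag{4.1}
$$

*Proof.* The two $\sigma$-fields generate $\mathcal B$ and are independent under $\mathbb P_{0,0}$. Each $L_{0,\eta}$ is $\mathcal B_{\rm suff}$-measurable. So $\mathcal B_{\rm suff}$ is sufficient by (3.2), and $\mathcal B^\ddagger$ is ancillary by (2.1).

Let $\zeta$ be bounded and $\mathcal B_{\rm suff}$-measurable, with $\mathbb E_{0,\eta}\zeta=0$ for all $\eta$. For $W=(\Delta_{0,\eta_1},\dots,\Delta_{0,\eta_m})$, linearity gives $\mathbb E[\zeta e^{t^\top W}]=0$ for all $t\in\mathbb R^m$. By uniqueness of Laplace transforms, $\zeta$ integrates to zero over every event in $\sigma(W)$. As $W$ varies, these events form a $\pi$-system generating $\mathcal B_{\rm suff}$ up to null sets. So $\zeta=0$, which proves (i).

Finally, $\Delta_h=\tau^\top\Delta^*+N_h$ with $N_h\in\mathcal N$. Thus $L_h$ is the product of (4.1) and $\exp(N_h-\frac12\mathbb EN_h^2)$. The latter has mean one and is independent of $\mathcal B^\ddagger$. So $\mathbb E[L_h\mid\mathcal B^\ddagger]$ equals (4.1), and Corollary 2.1 applies. $\square$

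This application requires a theorem without the uniqueness assumption. Take $0\ne V\in\mathcal N^\perp$, for instance the midpoint value of a nuisance Brownian bridge, and take $\eta$ with $\Delta_{0,\eta}\ne0$. Under every $\mathbb P_{0,\eta'}$, the variable $V$ has the same symmetric law and is independent of $\Delta_{0,\eta}$. So both $V$ and

$$
V':=V\operatorname{sign}(\Delta_{0,\eta})
$$

are ancillary. They are not jointly ancillary, because $\{VV'>0\}$ has probability $1/2$ under $\mathbb P_{0,0}$ and a larger probability under $\mathbb P_{0,\eta}$. By Zorn's lemma, each of $\sigma(V)$ and $\sigma(V')$ lies in a maximal ancillary $\sigma$-field (Basu, 1959), and these must differ. The uniqueness asserted in Proposition 2.2(vi) of HWZ therefore fails. By Proposition 4.1, the convergence of the restricted experiments is unaffected.

Example 3.1 also applies to every Gaussian limit with some $\Delta_{0,\eta}\neq0$: take the $C_n$ to be tail events of $\Delta_{0,\eta}$. So the correction of the subscript is needed even under LAN with nonsingular information.

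## 5. Conclusions

The convergence of experiments restricted to ancillary $\sigma$-fields follows from one $L^1$ approximation in the limit experiment and the identity (1.1). Sufficiency and completeness are used only in the limit, and only to produce that approximation. In an application such as center-outward ranks and signs, the only things to check about the finite-sample $\sigma$-fields are distribution-freeness and convergence in the sense of Definition 2.1.

## Appendix A. On the assumptions of Theorem 2.1

### A.1. The generating condition

Condition (i) of HWZ presents "unique maximal ancillary" as equivalent to being the unique complement of $\mathcal B_{\rm suff}$, in the sense that $\sigma(\mathcal B_{\rm suff}\cup\mathcal B^\ddagger)=\mathcal B$. Their proof uses this generating property, and so does ours. Uniqueness alone cannot replace it, as the following example shows.

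Let $p(\eta)$ and $q(\tau)$ be nonconstant functions with values in $(0,1)$, with $q(0)=1/2$. In every $\mathcal E^{(n)}$, observe $(S,U)\in\{0,1\}^2$, where $S=1$ with probability $p(\eta)$. Given $S$, the probability that $U=1$ is $q(\tau)$ if $S=1$, and $1/2$ if $S=0$. In $\mathcal E$, observe only $(S,SU)$. The two experiments have the same likelihood ratios.

In both nuisance experiments, $\sigma(S)$ is complete and minimal sufficient. In $\mathcal E_0^{(n)}$, it has the ancillary complement $\mathcal B^{\ddagger(n)}:=\sigma(U)$. In $\mathcal E_0$, the three atoms have probabilities $1-p$, $p/2$ and $p/2$. So the only ancillary $\sigma$-field $\mathcal B^\ddagger$ is the trivial one, and (iii) holds. Yet

$$
\mathbb P_h^{(n)}(U=1)=\tfrac12+p(\eta)\big(q(\tau)-\tfrac12\big)
$$

depends on $h$ and not on $n$. The restricted experiments therefore do not converge to the trivial experiment.

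### A.2. Singular components

Theorem 2.1 needs absolute continuity only in the limit, and only in the form $\mathbb EL_h=1$, which HWZ's proof also uses. Let $L_h^{(n)}$ be the density of the absolutely continuous part of $\mathbb P_h^{(n)}$. The equality in (2.4) becomes "$\le$". So $L_h^{(n)}$ is still uniformly integrable, and $\mathbb E^{(n)}L_h^{(n)}\to1$.

Ancillarity now gives $\mathbb E^{(n)}[L_{0,\eta}^{(n)}\mid\mathcal B^{\ddagger(n)}]\le1$. The mean of this variable tends to one, so its $L^1$ distance from one tends to zero. The first identity in (2.5) thus holds up to a term that is $o(1)$ in $L^1$. This adds $o(1)$ to (2.6) and leaves the conclusion unchanged.

Finally, the likelihood ratio of the restricted experiment exceeds $\mathbb E^{(n)}[L_h^{(n)}\mid\mathcal B^{\ddagger(n)}]$ by a nonnegative variable with mean at most $1-\mathbb E^{(n)}L_h^{(n)}\to0$. So Corollary 2.1 also remains valid.
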